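\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{assumptioncomment}{\par\noindent\textbf{Comment\ }}{\par\medskip}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Mset}{\mathbb{M}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\intk}{\llbracket 1,K\rrbracket}
\newcommand{\esl}{\mathop{\mathrm{ess.lim.sup}}_{D(\Phi)\to\infty,\;N\to\infty}}

\title{A Short Proof of the Fixed-Point Theorem\\ for Clustering Heteroscedastic Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

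\begin{abstract}
This paper concerns the estimation of centroids from Gaussian measurement vectors that each have their own covariance matrix. Pastor, Dupraz, Hbilou and Ansel characterized a centroid as the only vector left fixed by a randomized mean-shift function in the limit where the sample grows and the other centroids recede. We give a short proof of their theorem. We bound the asymptotic displacement produced by the mean-shift function, above and below, by constant multiples of one deterministic number. Whether this number tends to zero is then decided by a sign inequality, which compactness makes uniform in the covariance matrices. The proof needs one elementary lemma and the strong law of large numbers. It also gives more than the original statement: the covariance matrices and their estimates need not share eigenvectors, and the kernel need not be monotone. Finally, we make explicit the independence hypothesis that the original proof uses tacitly. We show that one implication fails without it and that the others do not need it.
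\end{abstract}

\section{Introduction}\label{sec:intro}

Many clustering methods represent each group of data by a centroid. When the number of groups is unknown, the centroids can be sought among the fixed points of a map that sends a point to a weighted average of the data around it. This is the principle of Mean-Shift \citep{CM2002} and of the CENTREx algorithm \citep{PDS2017}. To justify it, one has to relate the fixed-point equation to the true centroids.

For independent Gaussian data with identity covariance matrix, such a relation was obtained by \citet[Proposition~1]{PDS2017}, in the limit of a large sample and distant centroids. \citet[Proposition~1]{DPS2018} treated a common covariance matrix known up to a scalar factor. In both works, the data of a cluster are identically distributed and the cluster proportions converge, so that the mean-shift function has an almost sure limit that can be computed.

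The heteroscedastic case is the main theorem of \citet[Theorem~1]{PDHA2026}. There, the covariance matrix changes from one measurement to the next, the mean-shift function may be built from wrong covariance matrices, and the cluster proportions may oscillate. To our knowledge, the only available proof is the original one, which goes through twelve lemmas, four propositions and four corollaries. Its length has three sources.
\begin{enumerate}
\item The mean-shift function need not converge as the sample grows, so the theorem is stated with a weaker criterion, called essential convergence in limsup. The original proof develops rules of calculus for this criterion. It then applies them to a random ratio for each coordinate, after splitting the numerator and the denominator into one average per cluster.
\item Away from the centroid, one must show that an average of expectations, each taken under a different Gaussian law, does not tend to zero. This is done with explicit lower bounds on multiple integrals, obtained by induction on the coordinates.
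\item These computations require diagonal matrices. A further stage transports the data model and the convergence criterion to an eigenbasis, which is assumed common to all the matrices.
\end{enumerate}

\section{Contributions and paper outline}\label{sec:outline}

We prove the whole of \citet[Theorem~1]{PDHA2026} without any of the intermediate results of that paper. Each of the three stages above is avoided.
\begin{enumerate}
\item A two-sided matrix inequality shows that essential convergence in limsup of the mean-shift function is equivalent to ordinary convergence to zero of one deterministic number. Both directions of the theorem are read from this number. Nothing is needed about the convergence criterion beyond its definition.
\item We project the expected contribution of each measurement of the cluster on the direction of the centroid. The projection is positive, and it depends continuously on a pair of matrices that ranges over a compact set. It thus has a positive minimum, and no explicit lower bound has to be computed.
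\item This direction is the same for all the measurements, so the sign can be checked in a different basis for each of them. The reduction to diagonal matrices disappears, together with the hypothesis of a common eigenbasis.
\end{enumerate}

We keep from \citet{PDS2017}, \citet{DPS2018} and \citet{PDHA2026} the general plan of applying a law of large numbers, discarding the remote clusters and examining the remaining one. The folding of a one-dimensional Gaussian integral in Appendix~\ref{app:lemma} also appears in \citet[Lemma~9]{PDHA2026}. The non-strict form of our sign inequality follows from the theorem of \citet{Anderson1955}, and related uniqueness results for M-estimators are given by \citet{FD1982} and \citet{TT2000}. Testing an expected gradient against the direction of the true parameter is a familiar device in non-convex M-estimation; see for instance \citet{MBM2018}. None of these results is used below.

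Section~\ref{sec:model} fixes the notation and the model. Section~\ref{sec:analysis} states the theorem, compares its assumptions with the original ones and discusses independence. Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:proof} to~\ref{app:indep}.

\section{Notation and cluster model}\label{sec:model}

\noindent\textbf{Sets, vectors and matrices.}
We write $\Nset=\{1,2,\ldots\}$ and $\llbracket 1,N\rrbracket=\{1,\ldots,N\}$. The dimension $d$ is fixed, vectors are columns, $\|\cdot\|$ is the Euclidean norm of $\Rset^d$ and $I_d$ is the identity matrix.

\smallskip
\noindent\textbf{Mahalanobis norm.}
For a symmetric positive-definite matrix $C$, we put $\nu_C^2(x)=x^\T C^{-1}x$, and $C^{1/2}$ is the symmetric positive-definite square root of $C$.

\smallskip
\noindent\textbf{Random vectors.}
The essential supremum of the absolute value of a random variable $X$ is written $|X|_\infty$. The letter $Z$ always denotes a random vector with law $\mathcal N(0,I_d)$.

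\subsection{Cluster model}

Fix an integer $K\geqslant2$, a sequence of labels $\kappa=(\kappa_n)_{n\in\Nset}$ in $\intk$ and a sequence $C=(C_n)_{n\in\Nset}$ of symmetric positive-definite $d\times d$ matrices. Let $\Sset$ be the set of injective maps $\Phi:\intk\to\Rset^d$. The vector $\Phi(k)$ is the centroid of cluster $k$.

\begin{Definition}
A measurement vector model is a function $Y$ that assigns to every $\Phi\in\Sset$ a sequence $Y(\Phi)=(Y(\Phi,n))_{n\in\Nset}$ of random vectors, on a common probability space, such that
\[
\forall n\in\Nset,\qquad Y(\Phi,n)\sim\mathcal N\big(\Phi(\kappa_n),C_n\big).
\]
\end{Definition}

These are the models of \citet[Definition~3]{PDHA2026}.

\section{Convergence analysis}\label{sec:analysis}

We first recall from \citet{PDHA2026} the objects and the convergence criterion that enter the theorem. We then list the assumptions and state the result.

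\subsection{Preliminary material}

\subsubsection{Randomized mean-shift function}
Let $w:[0,\infty[\,\to\,]0,\infty[$ be a function, called the kernel. Let $C'=(C'_n)_{n\in\Nset}$ be a deterministic sequence of symmetric positive-definite matrices, used in place of the possibly unknown $C_n$. For $\varphi\in\Rset^d$ and a sequence $W=(W_n)_{n\in\Nset}$ of random vectors, put
\begin{equation}\label{eq:G}
G_N^{C'}(\varphi,W)=\Big(\sum_{n=1}^N w\big(\nu^2_{C'_n}(W_n-\varphi)\big)\,{C'_n}^{-1}\Big)^{-1}\sum_{n=1}^N w\big(\nu^2_{C'_n}(W_n-\varphi)\big)\,{C'_n}^{-1}W_n .
\end{equation}
The randomized mean-shift function is $\varphi\mapsto G_N^{C'}(\varphi,Y(\Phi))$.

\subsubsection{Distance to the other centroids}
Given $k_0\in\intk$ and $\varphi_0\in\Rset^d$, let
\[
\Sset_0=\{\Phi\in\Sset:\Phi(k_0)=\varphi_0\},\qquad D(\Phi)=\min_{k\neq k_0}\|\Phi(k)-\varphi_0\|\quad(\Phi\in\Sset_0).
\]
A function $f$ on $\Sset_0$ tends to $\ell$ as $D(\Phi)\to\infty$ if, for every $\eta>0$, there is an $r$ such that $|f(\Phi)-\ell|<\eta$ for all $\Phi\in\Sset_0$ with $D(\Phi)>r$. The condition $K\geqslant2$ serves only to define $D$.

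\subsubsection{Strong law of large numbers}
Apart from elementary integration theory and linear algebra, we use one classical result, Rajchman's strong law \citep[Theorem~5.1.2]{Chung2001}. If $(\xi_n)_{n\in\Nset}$ are pairwise uncorrelated real random variables with $\sup_n\E[\xi_n^2]<\infty$, then
\begin{equation}\label{eq:slln}
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\big(\xi_n-\E[\xi_n]\big)=0\quad\text{almost surely.}
\end{equation}

\subsection{Essential convergence in limsup}

\begin{Definition}[{\citealp[Definition~7]{PDHA2026}}]\label{def:esl}
Let $F(\Phi,N)$ be a random vector for each $(\Phi,N)\in\Sset_0\times\Nset$, and let $\zeta\in\Rset^d$. Then
\[
\esl F(\Phi,N)=\zeta\qquad\text{means}\qquad\lim_{D(\Phi)\to\infty}\Big|\limsup_{N\to\infty}\|F(\Phi,N)-\zeta\|\Big|_\infty=0 .
\]
\end{Definition}

\subsection{Main result}

Each assumption below is followed by a comparison with \citet{PDHA2026}.

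\begin{Assumption}\label{as:labels}
There is an $a_0>0$ such that $\operatorname{card}\{n\in\llbracket1,N\rrbracket:\kappa_n=k\}\geqslant a_0N$ for all $k\in\intk$ and all $N\geqslant K$.
\end{Assumption}
\begin{assumptioncomment}
This is Assumption~1 of that paper.
\end{assumptioncomment}

\begin{Assumption}\label{as:kernel}
The kernel $w:[0,\infty[\,\to\,]0,\infty[$ is continuous and $\lim_{t\to\infty}\sqrt t\,w(t)=0$.
\end{Assumption}
\begin{assumptioncomment}
Assumption~2 of that paper is stronger, since it asks that $w$ be non-increasing and that $t\,w(t)\to0$.
\end{assumptioncomment}

\begin{Assumption}\label{as:cov}
The eigenvalues of all the matrices $C_n$ and $C'_n$ lie in one compact subinterval of $]0,\infty[$.
\end{Assumption}
\begin{assumptioncomment}
Assumptions~3 and~4 of that paper impose these bounds. They also require one orthonormal basis that diagonalizes every $C_n$ and every $C'_n$, which we do not.
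\end{assumptioncomment}

\begin{Assumption}\label{as:indep}
For each $\Phi$, the random vectors $Y(\Phi,n)$, $n\in\Nset$, are pairwise independent.
\end{Assumption}
\begin{assumptioncomment}
Independence is explicit in \citet{PDS2017} and \citet{DPS2018}. It is not listed in \citet{PDHA2026}, but Lemma~3 of that paper uses it, through the strong laws of Kolmogorov and Cantelli for independent summands. Assumption~\ref{as:indep} is a weakened form of this tacit hypothesis. Proposition~\ref{prop:indep} below shows that it cannot simply be deleted.
\end{assumptioncomment}

\begin{Theorem}\label{thm:main}
Let $Y$ be a measurement vector model and suppose that Assumptions~\ref{as:labels} to~\ref{as:indep} hold. Let $R$ be an orthogonal matrix, and put $\Delta'=(R^\T C'_nR)_{n\in\Nset}$ and $R^\T Y(\Phi)=(R^\T Y(\Phi,n))_{n\in\Nset}$. Then, for all $k_0\in\intk$ and all $\varphi_0,\varphi\in\Rset^d$,
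\begin{align*}
\varphi=\varphi_0\quad&\overset{(\mathbf A)}{\Longleftrightarrow}\quad\esl G_N^{C'}\big(\varphi,Y(\Phi)\big)=\varphi\\
&\overset{(\mathbf B)}{\Longleftrightarrow}\quad\esl G_N^{\Delta'}\big(R^\T\varphi,R^\T Y(\Phi)\big)=R^\T\varphi .
\end{align*}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{Remark}
When the matrices have a common orthonormal eigenbasis, take its vectors as the columns of $R$. Then $\Delta'$ is the sequence of diagonal forms of the $C'_n$, and the conclusion above is exactly that of \citet[Theorem~1]{PDHA2026}. Remark~2 of that paper acknowledges that a common eigenbasis may seem restrictive. Theorem~\ref{thm:main} shows that it is unnecessary.
\end{Remark}

\subsection{The role of independence}

The next result describes what remains of Theorem~\ref{thm:main} when the joint law of the measurement vectors is arbitrary.

\begin{Proposition}\label{prop:indep}\leavevmode
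\begin{enumerate}
\item[(i)] Under Assumptions~\ref{as:labels} to~\ref{as:cov} alone, $(\mathbf B)$ holds, and so does the implication from right to left in $(\mathbf A)$.
\item[(ii)] Without Assumption~\ref{as:indep}, the implication from left to right in $(\mathbf A)$ can fail, even under the four assumptions listed in \citet{PDHA2026}.
\end{enumerate}
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:indep}.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

We have derived the fixed-point theorem of \citet{PDHA2026} from a two-sided bound on the mean-shift displacement, one sign inequality and compactness. The proof covers all covariance matrices and estimates whose eigenvalues stay bounded away from zero and infinity, whatever their eigenvectors.

Like the original statement, Theorem~\ref{thm:main} concerns a vector $\varphi$ chosen before the limits are taken. It does not locate the exact fixed points of $G_N^{C'}$ for a finite sample and a finite separation. A version of the bounds of Appendix~\ref{app:proof} that is quantitative and locally uniform in $\varphi$ would be a natural first step towards this.

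\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Fix $k_0$, $\varphi_0$ and $\varphi$, and put $\theta=\varphi_0-\varphi$. Section~\ref{app:bounds} introduces bounds that depend neither on $n$ nor on $\Phi$. Sections~\ref{app:A} and~\ref{app:B} prove the two equivalences.

\subsection{Preliminary bounds}\label{app:bounds}

Put $A_n={C'_n}^{-1}$ and $S_n=C_n^{1/2}$. By Assumption~\ref{as:cov}, there is a $b\geqslant1$ such that all these matrices belong to the compact set $\Mset$ of symmetric matrices with eigenvalues in $[1/b,b]$. For $A\in\Mset$, $x\in\Rset^d$ and $r\in\Rset$, define
\[
w_A(x)=w(x^\T Ax),\qquad\psi_A(x)=w_A(x)\,Ax,\qquad h(r)=\sup_{A\in\Mset,\ \|x\|\geqslant r}\|\psi_A(x)\| .
\]
By Assumption~\ref{as:kernel}, $\bar w=\sup w$ is finite. With $t=x^\T Ax$, we have $\|\psi_A(x)\|\leqslant\sqrt{bt}\,w(t)$ and $t\geqslant\|x\|^2/b$. The same assumption thus shows that the non-increasing function $h$ is bounded and tends to $0$ at $+\infty$.

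By dominated convergence, $\E[w_A(\theta+SZ)]$ and $\E[\psi_A(\theta+SZ)]$ are continuous in $(A,S)\in\Mset^2$. The minima
\begin{equation}\label{eq:minima}
\tau=\min_{(A,S)\in\Mset^2}\E\big[w_A(\theta+SZ)\big],\qquad c=\min_{(A,S)\in\Mset^2}\theta^\T\,\E\big[\psi_A(\theta+SZ)\big]
\end{equation}
are therefore attained. Since $w>0$, we have $\tau>0$. If $\theta\neq0$, then $c>0$ by Lemma~\ref{lem:sign} of Appendix~\ref{app:lemma}.

\subsection{Proof of Equivalence (A)}\label{app:A}

Let $\Phi\in\Sset_0$. Write $G_N=G_N^{C'}(\varphi,Y(\Phi))$ and $X_n=Y(\Phi,n)-\varphi$. The vector $X_n$ has the law of $\Phi(\kappa_n)-\varphi+S_nZ$, which is $\theta+S_nZ$ when $\kappa_n=k_0$. Put
\[
U_N=\frac1N\sum_{n=1}^N\psi_{A_n}(X_n),\qquad V_N=\frac1N\sum_{n=1}^Nw_{A_n}(X_n),\qquad L(\Phi)=\limsup_{N\to\infty}\big\|\E[U_N]\big\| .
\]

\medskip
\noindent\textbf{Step 1: reduction to the number $L(\Phi)$.}
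By \eqref{eq:G},
\[
\Big(\frac1N\sum_{n=1}^Nw_{A_n}(X_n)\,A_n\Big)(G_N-\varphi)=U_N .
\]
The matrix on the left is symmetric with eigenvalues in $[V_N/b,\,bV_N]$, and $0<V_N\leqslant\bar w$. Hence
\begin{equation}\label{eq:sandwich}
\frac{\|U_N\|}{b\,\bar w}\leqslant\|G_N-\varphi\|\leqslant\frac{b\,\|U_N\|}{V_N}.
\end{equation}
The summands of $U_N$, and those of $V_N$, are uniformly bounded and pairwise independent. By \eqref{eq:slln}, $U_N-\E[U_N]\to0$ and $V_N-\E[V_N]\to0$ almost surely. Keeping only the terms with $\kappa_n=k_0$, we get $\E[V_N]\geqslant a_0\tau$ for $N\geqslant K$ from Assumption~\ref{as:labels} and \eqref{eq:minima}. So \eqref{eq:sandwich} gives
\[
\frac{L(\Phi)}{b\,\bar w}\leqslant\limsup_{N\to\infty}\|G_N-\varphi\|\leqslant\frac{b\,L(\Phi)}{a_0\tau}\qquad\text{almost surely.}
\]
Both bounds are deterministic, so they also hold for the essential supremum of the middle term. The constants $b$, $\bar w$, $a_0$ and $\tau$ do not depend on $\Phi$. By Definition~\ref{def:esl},
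\begin{equation}\label{eq:reduction}
\esl G_N=\varphi\quad\Longleftrightarrow\quad\lim_{D(\Phi)\to\infty}L(\Phi)=0 .
\end{equation}

\medskip
\noindent\textbf{Step 2: the limit of $L(\Phi)$.}
The contribution of cluster $k_0$ to $\E[U_N]$ is
\[
m_N=\frac1N\sum_{n\leqslant N,\ \kappa_n=k_0}\E\big[\psi_{A_n}(\theta+S_nZ)\big],
\]
which is bounded and does not depend on $\Phi$. If $\kappa_n\neq k_0$, then
\[
\|\Phi(\kappa_n)-\varphi+S_nZ\|\geqslant D(\Phi)-\|\theta\|-b\|Z\| .
\]
By the definition of $h$, it follows that
\[
\sup_{N\in\Nset}\big\|\E[U_N]-m_N\big\|\leqslant\E\big[h\big(D(\Phi)-\|\theta\|-b\|Z\|\big)\big].
\]
The right-hand side depends on $\Phi$ only through $D(\Phi)$, and it tends to $0$ as $D(\Phi)\to\infty$ by dominated convergence. Therefore $L(\Phi)$ tends to $\limsup_{N\to\infty}\|m_N\|$.

If $\theta=0$, then $m_N=0$ for every $N$, because $\psi_{A_n}$ is odd and $-Z$ has the law of $Z$. If $\theta\neq0$, then Assumption~\ref{as:labels} and \eqref{eq:minima} give $\|\theta\|\,\|m_N\|\geqslant\theta^\T m_N\geqslant a_0c>0$ for every $N\geqslant K$. Thus
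\begin{equation}\label{eq:limitL}
\lim_{D(\Phi)\to\infty}L(\Phi)=0\quad\Longleftrightarrow\quad\varphi=\varphi_0 .
\end{equation}
Together, \eqref{eq:reduction} and \eqref{eq:limitL} prove $(\mathbf A)$.

\subsection{Proof of Equivalence (B)}\label{app:B}

The inverse of $\Delta'_n=R^\T C'_nR$ is $R^\T A_nR$, so $\nu^2_{\Delta'_n}(R^\T x)=\nu^2_{C'_n}(x)$ for all $x$. Substituting these two facts in \eqref{eq:G} gives $G_N^{\Delta'}(R^\T\varphi,R^\T Y(\Phi))=R^\T G_N$. Since $\|R^\T G_N-R^\T\varphi\|=\|G_N-\varphi\|$, the two sides of $(\mathbf B)$ are the same statement. \qed

\section{Instrumental lemma}\label{app:lemma}

We keep the notation $\Mset$ and $\psi_A$ of Section~\ref{app:bounds}. All the expectations below exist because $w$ is bounded.

\begin{Lemma}\label{lem:sign}
For all $A,S\in\Mset$ and all $\theta\in\Rset^d\setminus\{0\}$, we have $\theta^\T\,\E[\psi_A(\theta+SZ)]>0$.
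\end{Lemma}
\begin{proof}
Choose an orthogonal matrix $Q$ such that $Q^\T SASQ=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$. All the $\lambda_i$ are positive. Put $\mu=(SQ)^{-1}\theta$, which is nonzero, and $\xi=\mu+Q^\T Z\sim\mathcal N(\mu,I_d)$. Then $\theta=SQ\mu$ and $\theta+SZ=SQ\xi$, so that
\[
\theta^\T\psi_A(\theta+SZ)=\sum_{i=1}^d\lambda_i\,\mu_i\xi_i\;w\Big(\sum_{j=1}^d\lambda_j\xi_j^2\Big).
\]
The terms with $\mu_i=0$ vanish. It suffices to show that each term with $\mu_i\neq0$ has positive expectation.

Fix such an $i$ and condition on the coordinates $\xi_j$, $j\neq i$, which are independent of $\xi_i$. The weight becomes $f(\xi_i)$ for a bounded, positive and even function $f$. With $p$ the standard normal density, the conditional expectation of $\mu_i\xi_if(\xi_i)$ is
\[
\int_{-\infty}^\infty\mu_it\,f(t)\,p(t-\mu_i)\,dt=\int_0^\infty\mu_it\,f(t)\,\big(p(t-\mu_i)-p(t+\mu_i)\big)\,dt .
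\]
Since $p(t-\mu_i)=e^{2\mu_it}p(t+\mu_i)$, the difference in parentheses has the sign of $\mu_it$. The last integrand is thus positive for all $t>0$, and the result follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:indep}}\label{app:indep}

(i) Independence was not used in Section~\ref{app:B}, in \eqref{eq:sandwich} or in \eqref{eq:limitL}. In particular, $(\mathbf B)$ holds. Since $\|U_N\|\leqslant h(0)$, the reverse Fatou lemma and the first inequality in \eqref{eq:sandwich} give
\[
L(\Phi)\leqslant\E\Big[\limsup_{N\to\infty}\|U_N\|\Big]\leqslant b\,\bar w\,\Big|\limsup_{N\to\infty}\|G_N-\varphi\|\Big|_\infty .
\]
The right-hand side of $(\mathbf A)$ therefore forces $L(\Phi)\to0$, and $\varphi=\varphi_0$ by \eqref{eq:limitL}.

\medskip
\noindent(ii) Take $d=1$, $K=2$, $\kappa=(1,2,1,2,\ldots)$, $C_n=C'_n=1$ and $w(t)=e^{-t}$. The four assumptions listed in \citet{PDHA2026} hold, with $a_0=1/3$. Let $Y(\Phi,n)=\Phi(\kappa_n)+Z$, with the same $Z$ for every $n$, and take $k_0=1$ and $\varphi=\varphi_0=0$. Whenever $\Phi(2)>0$, all the measurements are at least $Z$, and so is their weighted average $G_N$. Hence $\big|\limsup_{N\to\infty}|G_N|\big|_\infty=\infty$, however large $D(\Phi)=\Phi(2)$ is. \qed

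\begin{thebibliography}{9}

\bibitem[Anderson(1955)]{Anderson1955}
T.~W. Anderson.
The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\emph{Proceedings of the American Mathematical Society}, 6:170--176, 1955.

\bibitem[Chung(2001)]{Chung2001}
K.~L. Chung.
\emph{A Course in Probability Theory}.
Academic Press, third edition, 2001.

\bibitem[Comaniciu and Meer(2002)]{CM2002}
D.~Comaniciu and P.~Meer.
Mean shift: a robust approach toward feature space analysis.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 24(5):603--619, 2002.

\bibitem[Dupraz et~al.(2018)]{DPS2018}
E.~Dupraz, D.~Pastor, and F.-X. Socheleau.
Decentralized clustering on compressed data without prior knowledge of the number of clusters.
arXiv:1807.04566, 2018.

\bibitem[Freedman and Diaconis(1982)]{FD1982}
D.~A. Freedman and P.~Diaconis.
On inconsistent M-estimators.
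\emph{The Annals of Statistics}, 10(2):454--461, 1982.

\bibitem[Mei et~al.(2018)]{MBM2018}
S.~Mei, Y.~Bai, and A.~Montanari.
The landscape of empirical risk for nonconvex losses.
\emph{The Annals of Statistics}, 46(6A):2747--2774, 2018.

\bibitem[Pastor et~al.(2017)]{PDS2017}
D.~Pastor, E.~Dupraz, and F.-X. Socheleau.
Decentralized clustering based on robust estimation and hypothesis testing.
arXiv:1706.03537, 2017.

\bibitem[Pastor et~al.(2026)]{PDHA2026}
D.~Pastor, E.~Dupraz, I.~Hbilou, and G.~Ansel.
A novel theoretical analysis for clustering heteroscedastic Gaussian data without knowledge of the number of clusters.
arXiv:2604.01943, 2026.

\bibitem[Tatsuoka and Tyler(2000)]{TT2000}
K.~S. Tatsuoka and D.~E. Tyler.
On the uniqueness of S-functionals and M-functionals under nonelliptical distributions.
\emph{The Annals of Statistics}, 28(4):1219--1243, 2000.

\end{thebibliography}

\end{document}
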